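# CLASSIFICATION OF STABLE SUBDIFFERENTIAL CALCULI FOR LIPSCHITZ FUNCTIONS ON EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider positively homogeneous subdifferentials with closed graph, defined for all locally Lipschitz functions on Euclidean spaces and lying between the approximate and the Clarke subdifferential. We determine all those which obey the sum and chain rules without convex hulls, are exact on separable sums, and are stable under uniform approximation by penalized problems. Besides the approximate subdifferential there is exactly one for each Morava K-theory, rational and mod $p$ homology included. Each extends to locally Lipschitz functions on Banach spaces, where the rules hold for compactly Lipschitzian inner mappings.

**0. Introduction.** Our starting point is the rule

$$(0)\qquad \partial(f+h\circ g)(x)\subset\partial f(x)+\bigcup_{y^*\in\partial h(g(x))}\partial(y^*\circ g)(x).$$

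Jourani and Thibault [13] proved it in Banach spaces for Ioffe's approximate subdifferential $\partial_G$, under a qualification condition, when $h$ is compactly epi-Lipschitz and $g$ is strongly compactly Lipschitzian. Their companion formula for the Clarke subdifferential $\partial_c$ requires $g$ to be strictly differentiable; for nonsmooth $g$, Clarke's chain rule involves a convex hull [2]. One is led to ask how far (0) determines the subdifferential, and what the alternatives to $\partial_G$ are.

Ioffe [8] showed that $\partial_G$ is minimal among subdifferentials with a few basic properties. He later showed [10, 11] that it is the only one which is trustworthy, robust, tight and geometrically compatible on all Banach spaces. On the other hand, Vichery [20] derived a *homological subdifferential* from the microsupport of Kashiwara and Schapira [14]. It lies between $\partial_G$ and $\partial_c$, has a sum rule, and is stable under uniform convergence, as $\partial_G$ is [12]. These results leave open what else is possible.

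We give the complete list, for locally Lipschitz functions on Euclidean spaces, under the four axioms of Definition 1.1. They require a positively homogeneous subdifferential with closed graph between $\partial_G$ and $\partial_c$, rule (0), equality for separable sums, and stability under uniform approximation by value functions with continuous approximate minimizers. Theorem 4.4 and Corollary 4.5 show that the solutions are exactly the terms preceding $\partial_c$ in the chains

$$\partial_G\subsetneq\partial_{\mathbb Q}\subsetneq\partial_{K(p,1)}\subsetneq\partial_{K(p,2)}\subsetneq\cdots\subsetneq\partial_{K(p,\infty)}\subsetneq\partial_c\qquad(p\text{ prime}).$$

The indices are the Morava K-theories of stable homotopy theory, although the axioms involve no algebraic topology. The terms $\partial_{\mathbb Q}$ and $\partial_{K(p,\infty)}$ correspond to Vichery's construction over $\mathbb Q$ and $\mathbb F_p$. In particular, $\partial_{\mathbb Q}$ is the least solution which has the mean value theorem in equality form.

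No tameness is assumed of the functions, and this is the main difficulty. The sublevel sets of a Lipschitz function need not have finite topological type, and its piecewise affine approximations have spurious critical points. We use the nilpotence theorem to turn homological noncriticality into a descent map in finitely many additional variables, at every small scale. We then turn the descent map into a penalized problem with no critical point.

Section 1 contains the axioms and the topological tools. Section 2 constructs the subdifferentials $\partial_K$, and Sections 3 and 4 prove that there are no others. Section 5 extends each of them to Banach spaces and proves (0) there for locally Lipschitz $f,h$ and compactly Lipschitzian $g$. We claim no uniqueness in infinite dimensions, and we do not treat extended-real-valued functions.

**1. Calculi and Morava theories.** Until Section 5, functions are real-valued and locally Lipschitz on open subsets of Euclidean spaces. In local questions we take them globally Lipschitz. We write $(f\oplus g)(x,y)=f(x)+g(y)$.

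DEFINITION 1.1. A *calculus* assigns a set $\partial f(x)$ to each germ of a function $f$ at a point $x$, subject to the following axioms.

(A1) $\partial_Gf\subset\partial f\subset\partial_cf$, the graph of $\partial f$ is closed, and $\partial(\lambda f)=\lambda\partial f$ for $\lambda>0$.

(A2) Rule (0) holds for all locally Lipschitz $f$, $g$, $h$.

(A3) $\partial(f\oplus g)(x,y)=\partial f(x)\times\partial g(y)$.

(A4) Let $f$ be defined on $U$ and $F_k$ on $U\times O_k$, where $O_k$ is open in a Euclidean space of any dimension. Assume that every set $\{u:F_k(x,u)\le c\text{ for some }x\in U\}$ is relatively compact in $O_k$. Assume also that there are continuous $\gamma_k:U\to O_k$ and $\varepsilon_k\to0$ with
$$F_k(x,\gamma_k(x))-\varepsilon_k\le f(x)\le F_k(x,u)+\varepsilon_k\quad\text{for all }x,u.$$
If $\xi\in\partial f(x)$, then along a subsequence there are $(\xi_k,0)\in\partial F_k(x_k,u_k)$ with $x_k\to x$ and $\xi_k\to\xi$.

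When $O_k$ is a point, (A4) is stability under uniform convergence. In general it covers penalties such as $h(u)+k|u-g(x)|^2$, by which chain rules are usually proved. The subdifferential $\partial_G$ is a calculus, by [18, Chapter 10] and [12].

Call $f$ *critical* at $x$ if $0\in\partial f(x)$. Call a function *conical* if it is Lipschitz and positively homogeneous of degree one; its criticality always refers to the origin. We use the following consequences of (A1) and (A2) freely.

- Adding a $C^1$ function, or making a $C^1$ change of variables, acts on $\partial f$ in the usual way.
- Lipschitz shears $\Psi(x,y)=(x,y+m(x))$ preserve criticality, since $0\in\partial_c(y^*\circ\Psi)$ forces $y^*=0$.
- For conical $h$ and $\lambda>0$, one has $\partial h(y)=\partial h(\lambda y)\subset\partial h(0)$.

PROPOSITION 1.2. *If $-|t|$ is not critical at $0\in\mathbb R$, then $\partial=\partial_G$.*

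PROOF. For $0<\lambda<1$ we have $\lambda t-t^+=-|m(t)|$, where $m$ has slopes $\lambda$ and $1-\lambda$. By (A2) this function is not critical at $0$. Hence $\partial(-t^+)(0)\subset\{0,-1\}$. By (A2) again, every subgradient of a finite minimum of smooth functions is the gradient of an active one.

The envelope $f_\lambda(x)=\min_y\{f(y)+\lambda|x-y|^2\}$ is locally a uniform limit of minima over finite sets of points $y$. By (A4), each element of $\partial f_\lambda(x)$ equals $2\lambda(x-y)$ for a minimizer $y$, and so lies in $\partial_Gf(y)$. Let $\lambda\to\infty$ and use (A4) once more. ∎

A function $g$ on $\mathbb R^N$ is *standard* if it is linear on the cones of a complete simplicial fan and vanishes on none of its rays. We choose generators $e_i$ of the rays with $g(e_i)=\pm1$. Let $A(g)\subset\mathbb R^N$ be the complex of all simplices of the fan whose vertices satisfy $g(e_i)=-1$.

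For $v=\sum t_ie_i$ in a cone of the fan, let $\pi(v)$ be the part of the sum with $g(e_i)=-1$. The open cone $\Omega(g)=\{\pi\ne0\}$ contains $\{g\le0\}\setminus\{0\}$ and deformation retracts onto $A(g)$. After barycentric subdivision every finite complex is some $A(g)$. Moreover $A(g\oplus g')$ is the join $A(g)*A(g')$.

We refer to [17] for spectra. Let $\mathbb S$ be the sphere spectrum. For a space $Q$, let $[Q]$ be the cofibre of $\Sigma^\infty Q_+\to\mathbb S$. Then $[\emptyset]=\mathbb S$ and $[Q*Q']=[Q]\wedge[Q']$, so joining with a sphere is suspension. After suspension, every map of finite spectra is induced by an inclusion of finite complexes. By Freudenthal's theorem, stably homotopic maps from a finite complex become homotopic after a number of suspensions depending only on its dimension.

For a finite spectrum $W$ with dual $DW$, let $a_W$ be the fibre of $\mathbb S\to W\wedge DW$, viewed as a map into $\mathbb S$. Let $b_W$ be the cofibre of $DW\wedge W\to\mathbb S$, viewed as a map out of $\mathbb S$. Both become null when smashed with $W$.

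The *Morava theories* are rational homology, denoted $\mathbb Q$, and the theories $K(p,n)$ for $p$ prime and $1\le n\le\infty$. Here $K(p,\infty)$ is mod $p$ homology. Each has a graded field of coefficients and a Künneth isomorphism. Let $\ker K$ be the class of finite spectra $W$ with $K_*W=0$.

A *prime ideal* is a class $\mathcal P$ of finite spectra with $0\in\mathcal P$ and $\mathbb S\notin\mathcal P$, closed under shifts, extensions and retracts, such that $W\wedge W'\in\mathcal P$ exactly when $W\in\mathcal P$ or $W'\in\mathcal P$.

THEOREM 1.3 ([4, 6, 16]; see also [1, Section 9]).

(a) *The map $K\mapsto\ker K$ is a bijection from Morava theories to prime ideals.*

(b) *A map of finite spectra which vanishes in every Morava theory has a null smash power. A homotopy element of a $p$-local ring spectrum is nilpotent if its Hurewicz image in every Morava theory is nilpotent.*

(c) *A nonzero finite $p$-torsion spectrum $W$ has a type $m$, $1\le m<\infty$: one has $K_*W\neq0$ exactly for $K=K(p,i)$, $m\le i\le\infty$. Every type occurs. Such a $W$ has a self-map $v$ of positive degree which is invertible in $K(p,m)$ and nilpotent in the other Morava theories. The cofibre of each $v^k$ has type $m+1$.*

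The first assertion of (b) is stated $p$-locally in [6]. The integral form follows because the map is torsion.

Define the *companions* of $K(p,n)$, for finite $n$, to be $\mathbb Q$ and the $K(p,m)$ with $m<n$. The only companion of $K(p,\infty)$ is $\mathbb Q$, and $\mathbb Q$ has none. The next lemma will handle sublevel sets of infinite topological type.

LEMMA 1.4. *Let $X$ be a CW spectrum with cells, possibly infinitely many, in dimensions $0,\dots,d$ only. Suppose that $X$ is acyclic for $K$ and its companions. Then every map from a finite spectrum to $X$ factors through an object of $\ker K$.*

PROOF. The map is torsion, so it factors through a finite torsion spectrum. This settles $K=\mathbb Q$. Otherwise the summand prime to $p$ lies in $\ker K$, and it remains to treat a map $W\to X$ with $W$ finite and $p$-torsion. If $K=K(p,\infty)$, then $p$ is invertible on $X$ and the map is null.

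Let $K=K(p,n)$ with $n$ finite. Suppose $W$ has type $m\le n$ and self-map $v$. It suffices to show that some $v^k$ kills the map, for we may then pass to the cofibre of $v^k$ and repeat.

Let $\mathbf k$ be the connective cover of $K(p,m)$. The cofibre of multiplication by $v_m$ on $\mathbf k$ represents mod $p$ homology. Hence $\mathbf k_jX$ injects into $K(p,m)_jX=0$ for $j\ge d$.

Let $R=F(X,X)$ be the endomorphism ring spectrum. The natural map $\mathbf k\wedge R\to F(X,\mathbf k\wedge X)$ is an equivalence. Indeed, this holds for the finite skeleta of $\mathbf k$, and since $X$ is bounded, the remainders on both sides become arbitrarily highly connected. Thus $\mathbf k_jR=0$ for $j\ge d$, and $K(p,m)_*R=0$.

Consequently the element $1\wedge Dv$ of the ring spectrum $R\wedge F(DW,DW)$ is nilpotent in every Morava theory. By Theorem 1.3(b) it is nilpotent. It acts on $X\wedge DW=F(W,X)$ by composition with $v$. ∎

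**2. Formulae for homological subdifferentials.** Fix a Morava theory $K$. A *$(U,\delta)$-lens* is a pair of $\delta$-Lipschitz functions $\varphi\le\psi$ on $\mathbb R^n$ such that $\psi-\varphi$ has compact support in the open set $U$. A pair given only on an open ball containing that support can be extended to $\mathbb R^n$. Put
$$\mathcal L(f;\varphi,\psi)=\big(U\cap\{f<\psi\},\,U\cap\{f<\varphi\}\big).$$
By excision, the stable homotopy type of this pair does not depend on $U$.

DEFINITION 2.1. We say $\xi\notin\partial_Kf(x)$ if there are a neighbourhood $U$ of $x$ and $\delta>0$ such that $K_*\mathcal L(f-\xi;\varphi,\psi)=0$ for every $(U,\delta)$-lens.

This adapts Vichery's definition, using the lens description of the microsupport given by Guillermou and Viterbo [5]. For ordinary homology much of this section has counterparts in [14, 20]. We give direct proofs for general $K$.

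Homology commutes with increasing unions of open sets, so
$$(2.1)\qquad K_*\mathcal L(f;\varphi,\psi)=\operatorname*{colim}_{\varepsilon\downarrow0}K_*\mathcal L(f+\varepsilon;\varphi,\psi).$$
For the same reason smooth lenses suffice in the definition: mollify and subtract small constants. Clearly $\partial_K$ has closed graph, is positively homogeneous, and behaves as usual under addition of $C^1$ functions. Criticality for $\partial_K$ is invariant under local bi-Lipschitz homeomorphisms.

LEMMA 2.2. *Let $\varphi\le\psi$ be $C^1$ on the domain of $f$, and put $\varphi_t=(1-t)\varphi+t\psi$. Suppose that $\Gamma=\operatorname{supp}(\psi-\varphi)\cap\{\varphi\le f\le\psi\}$ is compact. Suppose also that $\nabla\varphi_t(x)\notin\partial_Kf(x)$ for $x\in\Gamma$ and $t\in[0,1]$. Then $K_*(\{f<\psi\},\{f<\varphi\})=0$.*

PROOF. Fix $t_0$. Cover $\Gamma$ by small balls $U_1,\dots,U_m$ and choose $\delta>0$ so that every $(U_j,\delta)$-lens is acyclic for $f-\varphi_{t_0}$. Choose smooth $\rho_j\ge0$, compactly supported in $U_j$, with $\sum\rho_j\le1$ and equality on $\Gamma$. For $t<t'$ put
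$$\chi_j=\varphi_t+(t'-t)(\rho_1+\dots+\rho_j)(\psi-\varphi).$$
If $t,t'$ are near $t_0$, then $(\chi_{j-1}-\varphi_{t_0},\chi_j-\varphi_{t_0})$ defines a $(U_j,\delta)$-lens. Also $\{f<\chi_m\}=\{f<\varphi_{t'}\}$. Thus $\{f<\varphi_t\}\subset\{f<\varphi_{t'}\}$ is a $K$-equivalence. Compactness of $[0,1]$ completes the proof. ∎

LEMMA 2.3. *$\partial_K$ satisfies* (A4).

PROOF. Take $\xi=0$ and suppose that the conclusion fails. Then there are a ball $U'$ about $x$ and $\delta>0$ such that, for large $k$, $\partial_KF_k$ contains no $(\xi',0)$ with $|\xi'|\le\delta$ over $U'$. Let $(\varphi,\psi)$ be a smooth $(U',\delta)$-lens. The section $\gamma_k$ and the projection factor the inclusion
$$\mathcal L(f+2\varepsilon_k;\varphi,\psi)\subset\mathcal L(f;\varphi,\psi)$$
through the pair $(\{F_k+\varepsilon_k<\psi\},\{F_k+\varepsilon_k<\varphi\})$ over $U'$. That pair is acyclic by Lemma 2.2. By (2.1), $0\notin\partial_Kf(x)$. ∎

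LEMMA 2.4. *$\partial_K$ satisfies* (A3).

PROOF. We must show that $F=f\oplus g$ is critical exactly when both $f$ and $g$ are.

Suppose that all $(U,\delta)$-lenses are acyclic for $f$, and let $(\varphi,\psi)$ be a $(U\times U',\delta)$-lens. For open $W\subset U'$, let $P_a(W)$ be the part of $\mathcal L(F+a;\varphi,\psi)$ over $W$. Fix $\varepsilon>0$. If $W$ lies in a sufficiently small ball about $y$, the inclusion $P_{a+\varepsilon}(W)\subset P_a(W)$ factors through the acyclic pair
$$\mathcal L\big(f+g(y)+a+\varepsilon/2;\ \varphi(\cdot,y),\psi(\cdot,y)\big)\times W.$$
So it is zero on $K_*$, and the same holds for disjoint unions of such sets $W$.

Cover $U'$ by $d+1$ such unions, where $d=\dim U'$. Induction with the Mayer–Vietoris sequence shows that $P_{(d+1)\varepsilon}(U')\subset P_0(U')$ is zero on $K_*$. By (2.1), $F$ is not critical.

Conversely, suppose that $f$ and $g$ are critical but all $(U\times U',2\delta)$-lenses are acyclic for $F$, where $U,U'$ are small balls. Choose non-acyclic lenses $(\varphi,\psi)$ for $f$ and $(\varphi',\psi')$ for $g$, with constant $\delta$. Put
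$$u_0=f-\varphi,\quad u_1=f-\psi,\quad P=U\times[0,2),\quad P_0=U\times(1,2),$$
$$w(x,s)=u_1(x)+\min(s,1)(u_0-u_1)(x),\qquad X_t=\{w<t\}\cup P_0.$$
Define the primed objects likewise. Put $Z_-=(P_0\times P')\cup(P\times P_0')$ and $Z_t=\{w\oplus w'<t\}\cup Z_-$.

We claim that $K_*(Z_t,Z_-)=0$ for every $t$. Write $V_{ij}=\{u_i\oplus u_j'<t\}$. The set $\{w\oplus w'<t\}$ and its intersections with $P_0\times P'$, $P\times P_0'$ and $P_0\times P_0'$ project by homotopy equivalences onto $V_{11}$, $V_{01}$, $V_{10}$ and $V_{00}$. The pairs $(V_{11},V_{01}\cup V_{10})$ and $(V_{01}\cap V_{10},V_{00})$ come from lenses for $F$ of thickness $\min(\psi-\varphi,\psi'-\varphi')$, so they are acyclic. Mayer–Vietoris and excision give the claim.

Now $K_*(X_0,P_0)\ne0$, and for small $c>0$ some nonzero class comes from $X_{-c}$. Also $X_t=P_0$ for $t\ll0$. Hence there are $a<b\le-c$ with $b-a\le c$, and a class $\alpha\in K_*(X_b,P_0)$ with nonzero image in $K_*(X_0,X_a)$. Choose $a',b',\alpha'$ likewise, with the same $c$.

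Put $T_0=(X_a\times P')\cup(P\times X'_{a'})$ and $T=T_0\cup(X_0\times X_0')$. By Künneth and excision, $\alpha\times\alpha'$ has nonzero image in $K_*(T,T_0)$. But $X_b\times X'_{b'}\subset Z_{b+b'}\subset T$, so this image comes from $K_*(Z_{b+b'},Z_-)=0$, a contradiction. ∎

THEOREM 2.5. *Each $\partial_K$ is a calculus. A standard function $g$ is noncritical for $\partial_K$ exactly when $[A(g)]\in\ker K$. In particular, the $\partial_K$ differ from each other and from $\partial_G$.*

PROOF. Let $0$ be a Fréchet subgradient of $f$ at $x$. Take $\varphi=f(x)-\delta|\cdot-x|$ and $\psi=\max(\varphi,f(x)+a-2\delta|\cdot-x|)$ with $a>0$ small. Near $x$ the set $\{f<\varphi\}$ is empty and $\{f<\psi\}$ is not. By closedness, $\partial_G\subset\partial_K$.

If $0\notin\partial_cf(x)$, then $f$ decreases at a rate at least $2\delta>0$ along an axis of a small cube $U$. For a $(U,\delta)$-lens, both sublevel sets meet each line parallel to that axis in a terminal interval, nonempty for the same lines. Their inclusion is therefore a homotopy equivalence. This proves (A1).

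Apply (A4) to $F(x,u)+k|u|^2$. It shows that every subgradient of $F(\cdot,0)$ is the restriction of a subgradient of $F$. Restricting $f_1\oplus f_2$ to the diagonal gives the sum rule.

Next let $\xi\in\partial_K(h\circ g)(x)$ and $M>\operatorname{Lip}h$. Apply (A4) to the constant sequence $F(x,y)=h(y)+M|y-g(x)|$. By (A1), subgradients of the form $(\xi',0)$ occur only where $y=g(x)$. Hence $(\xi,0)\in\partial_KF(x,g(x))$. The sum rule gives $y^*\in\partial_Kh(g(x))$ such that
$$M|y-g(x)|+\langle y^*,y\rangle-\langle\xi,x\rangle$$
is critical. In the variables $x$ and $u=y-g(x)$, this function is $(y^*\circ g-\xi)\oplus(M|\cdot|+y^*)$. By (A3), $\xi\in\partial_K(y^*\circ g)(x)$. This proves (A2).

Finally, let $g$ be standard and let $\varphi$ be $\delta$-Lipschitz, with $\delta\max|e_i|<1$. The function $g-\varphi$ decreases from $v$ to $\pi(v)$, and along the rays through $A(g)$. So $\{g<\varphi\}$ is contractible if $\varphi(0)>0$, and otherwise its inclusion in $\Omega(g)$ is a homotopy equivalence. The homology of a lens is thus $K_*[A(g)]$ if $\varphi(0)\le0<\psi(0)$, and zero otherwise. The last assertion follows from Theorem 1.3(a) and the example $g(t)=-|t|$. ∎

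**3. The prime ideal of a calculus.** In this section $\partial$ is a calculus other than $\partial_G$. By Proposition 1.2 and (A3), the function $-\|\cdot\|_1$ is critical in every dimension.

DEFINITION 3.1. A map $P\to Q$ of finite complexes is *negligible* if it is homotopic to $r\circ i$ for some noncritical conical function $h$ and continuous maps
$$i:P\to\{h<0\},\qquad r:\{h\le0\}\setminus\{0\}\to Q.$$

The function $h$ need not be piecewise affine.

LEMMA 3.2. *If the inclusions $P_\nu\subset Q_\nu$, $\nu=1,2$, are negligible, then so is*
$$(P_1*Q_2)\cup(Q_1*P_2)\subset Q_1*Q_2.$$
*So is $P_1*Q\subset Q_1*Q$, for every finite complex $Q$.*

PROOF. Consider one negligible inclusion $P\subset Q$, with data $h,i,r$ on $\mathbb R^a$. Write $Q=A(g)$ with $g$ standard. Extend and approximate $r$ on the unit sphere. This gives a positively homogeneous Lipschitz map $\bar r$ sending $\{h\le0\}\setminus\{0\}$ into $\{g<0\}$. Put
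$$\tilde h(u,v)=h(u)+M|v-\bar r(u)|,\qquad\tilde g(u,v)=g(v)+\kappa|u|,\qquad\Omega=\mathbb R^a\times\Omega(g).$$
By a shear and (A3), $\tilde h$ is noncritical. For large $M$ and any $\kappa>0$, both $\tilde h$ and $\tilde g$ are positive outside $\Omega\cup\{0\}$.

By homotopy extension, $(i,\bar r\circ i)$ extends to a map $e:Q\to\mathbb R^a\times\{g<0\}$ homotopic to the inclusion. Then $\tilde h<0$ on $e(P)$, and $\tilde g<0$ on $e(Q)$ for small $\kappa$.

Do this for $\nu=1,2$ and put
$$H=\min\big(M'\tilde h_1\oplus\tilde g_2,\ \tilde g_1\oplus M'\tilde h_2\big).$$
By (A2), a subgradient of $H$ is a subgradient of a convex combination of these two functions. Such a combination is a separable sum in which some $\tilde h_\nu$ has weight at least $M'/2$. So $H$ is noncritical for large $M'$.

The map $(q_1,t,q_2)\mapsto(te_1(q_1),(1-t)e_2(q_2))$ sends $(P_1*Q_2)\cup(Q_1*P_2)$ into $\{H<0\}$. At a nonzero point of $\{H\le0\}$, some component $y_\nu$ lies in $\Omega_\nu$. Map such a point into $Q_1*Q_2$ by the retractions $\Omega_\nu\to Q_\nu$, with join weights proportional to the distances from $y_\nu$ to the complements of $\Omega_\nu$. The composite is homotopic to the inclusion.

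For the last assertion use $H=\tilde h_1\oplus g_2$, where $A(g_2)=Q$. ∎

LEMMA 3.3. *A standard function $g$ is noncritical if and only if the identity of $A=A(g)$ is negligible.*

PROOF. For necessity take $h=g$. Conversely, let $h,i,r$ be given. We may assume that $i$ is Lipschitz with $h\circ i=-1$, and extend it homogeneously to $\mathbb R_+A$. Put
$$\tilde h(v,u)=h(u')+g(v)-2g(\pi v),\qquad u'=u+2i(\pi v).$$
This conical function is noncritical, by a shear and (A3). It satisfies $\tilde h(v,0)=g(v)$.

Let $S$ be the unit sphere in the variables $(v,u)$, and let $Y=S\cap\{\tilde h\le0\}$. Since $g(v)-2g(\pi v)>0$ for $v\ne0$, we have $u'\neq0$ and $h(u')\le0$ on $Y$. So $r(u')$ is defined on $Y$. On $Y\cap\{u=0\}$ it is homotopic in $\Omega(g)$ to the map $(v,0)\mapsto v$. Borsuk's homotopy extension theorem, Tietze's theorem and approximation now give a Lipschitz map $r_1:S\to\mathbb R^N$ with
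$$r_1(v,0)=v,\qquad r_1(Y)\subset\Omega(g).$$

Choose $c>0$ so that $r_1$ maps $S\cap\{\tilde h\le c\}$ into $\Omega(g)$. On this set $g(\pi r_1)$ is negative and bounded away from zero. Also $g\circ r_1-\tilde h\le C|u|$ for some $C$. So for large $\Lambda$ the map $r_2=r_1+\Lambda|u|\,\pi r_1$ satisfies $g\circ r_2\le\tilde h$ and $r_2\ne0$ on this set. Define
$$r_3=\min\Big(1,\frac{\max(\tilde h,c)}{\max(g\circ r_2,c)}\Big)\,r_2$$
on $S$, and extend it homogeneously. Then $g\circ r_3\le\tilde h$ everywhere, $r_3(v,0)=v$, and $r_3\neq0$ on $Y$.

For large $M$, the function $F(z,y)=\tilde h(y)+M|z-r_3(y)|$ is coercive in $y$, locally uniformly in $z$. Its minimum is $g(z)$, attained at $y=(z,0)$. If $g$ were critical, (A4) would give $(\zeta_k,0)\in\partial F(z_k,y_k)$ with $\zeta_k\to0$. By (A2),
$$d\big(0,\partial\tilde h(y_k)\big)\le\operatorname{Lip}(r_3)\,|\zeta_k|.$$
Since $\partial\tilde h(y_k)\subset\partial\tilde h(0)$, this contradicts the noncriticality of $\tilde h$. ∎

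Call a map of finite spectra *negligible* if some suspension of it is isomorphic to $[j]$ for a negligible $j$. By Lemma 3.2, this property is preserved by shifts and by smashing with finite spectra. It is also preserved by composition on either side, since the maps involved are realized after suspension.

Let $\mathcal P$ be the class of finite spectra whose identity is negligible. Let $\mathcal M$ be the class of maps from $\mathbb S$ to finite spectra whose fibre is a negligible map into $\mathbb S$. We have three rules.

(M1) $\mathcal M$ is closed under smash products. Indeed, the cofibre map of the first inclusion obtained in Lemma 3.2 is the smash product of the two given cofibre maps.

(M2) If $W\in\mathcal P$, then $b_W\in\mathcal M$.

(M3) If $b\in\mathcal M$ and $Z\wedge b=0$, then $Z\in\mathcal P$. Indeed, the identity of $Z$ then factors through the fibre of $Z\wedge b$.

PROPOSITION 3.4. *A standard function $g$ is noncritical exactly when $[A(g)]\in\mathcal P$. Moreover $\mathcal P=\ker K$ for a unique Morava theory $K$.*

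PROOF. By Freudenthal's theorem, $[A(g)]\in\mathcal P$ means that the identity of $A(g)*S^{k-1}=A(g\oplus-\|\cdot\|_1)$ is negligible for large $k$. Lemma 3.3 and (A3) give the first assertion. Applying it to $g(t)=t$, to $g(t)=|t|$ and to separable sums, we get $0\in\mathcal P$, $\mathbb S\notin\mathcal P$, and the condition on smash products.

Closure under shifts and retracts is clear. Let $W_1\to Z\to W_2$ be a cofibre sequence with $W_\nu\in\mathcal P$. The map $Z\wedge b_{W_1}$ vanishes on $W_1$, so it factors through $W_2$. Hence $Z\wedge b_{W_1}\wedge b_{W_2}=0$, and $Z\in\mathcal P$ by (M1)–(M3). Now apply Theorem 1.3(a). ∎

PROPOSITION 3.5. *With this $K$, every noncritical conical function $h$ satisfies $K_*[\{h<0\}]=0$.*

PROOF. We first show that every negligible map $j:P\to Q$ of finite spectra has $K_*j=0$. Otherwise its adjoint $DQ\wedge P\to\mathbb S$ is negligible and surjective on $K_*$. The cofibre map $b$ of the adjoint then lies in $\mathcal M$, and $K_*b=0$. Choose $Z\notin\mathcal P$ and $W\in\mathcal P$ as follows.

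- If $K=\mathbb Q$, take $Z=\mathbb S$ and $W=\mathbb S/\ell$, where $\ell\geq 1$ and $\ell b=0$.
- If $K=K(p,n)$ with $n$ finite, take $p$-torsion spectra $Z$ and $W$ of types $n$ and $n+1$.
- If $K=K(p,\infty)$, then $K(p,m)_*b=0$ for all $m\ge m_0$, for dimensional reasons in the Atiyah–Hirzebruch spectral sequence. Take $W=0$ and a $p$-torsion $Z$ of type $m_0$.

In each case, every Morava theory $K'$ satisfies $K'_*Z=0$, or $K'_*b=0$, or $K'_*W\ne0$. The last condition implies $K'_*b_W=0$. By Theorem 1.3(b), $Z^{\wedge k}\wedge(b\wedge b_W)^{\wedge k}=0$ for some $k$. Then (M1)–(M3) give $Z^{\wedge k}\in\mathcal P$, a contradiction.

Now let $P\subset\{h<0\}$ be a compact polyhedron. For small $a>0$, the function $h_a=h+a|\cdot|$ is noncritical and negative on $P$. Choose a compact polyhedron $Q\subset\{h<0\}$ containing the unit vectors of $\{h_a\le0\}$. The radial projection $P\to Q$ is negligible, so $K_*[P]\to K_*[\{h<0\}]$ is zero. Every class comes from some such $P$. ∎

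**4. The classification.** We keep $\partial$ and $K$ as in Section 3 and compare $\partial$ with $\partial_K$ on arbitrary locally Lipschitz functions.

PROPOSITION 4.1. *One has $\partial_Kf\subset\partial f$ for every $f$.*

PROOF. Suppose $0\notin\partial f(0)$. Choose a ball $U$ about $0$ and $\delta>0$ such that $\partial f$ contains no vector of norm at most $\delta$ over $U$. Let $(\varphi,\psi)$ be a smooth $(U,\delta)$-lens, supported in the interior of a closed ball $D\subset U$. Changing $f$ outside $D$, we may assume that $f>\psi$ for $|x|\ge R$. For $\kappa>0$ put
$$\varphi_s=(1-s)\varphi+s\psi,\qquad G(x,s)=f(x)-\varphi_s(x)+\kappa s.$$
Let $\hat G$ be a conical function of $z=(x,s,t)$ which equals $tG(x/t,s/t)$ near the nonzero points of $\{|x|\le Rt,\ |s|\le t\}$. Define
$$H(z,\tau)=\max\{\min(\hat G,s),\ s-\tau t,\ -s-t,\ |x|-Rt\}.$$

*Step 1. If $z\ne0$, $0\le\tau\le1$ and $(\zeta,\omega)\in\partial H(z,\tau)$, then $\zeta\ne0$.*

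Euler's identity gives $\langle\zeta,z\rangle=H(z,\tau)$, so assume $H(z,\tau)=0$. Then $t>0$, and we scale to $t=1$. By (A2), $(\zeta,\omega)$ is a subgradient of a convex combination of the active pieces.

Suppose that $\hat G$ has positive weight. Then $G=0\le s\le1$, so $|x|<R$. The only other pieces which can be active are $s$ and $s-\tau t$. If $x\in\operatorname{int}D$, the $x$-component of $\zeta$ is a positive multiple of an element of $\partial f(x)-\nabla\varphi_s(x)$, hence nonzero. Otherwise $\varphi=\psi$ near $x$, and the $s$-component is positive.

Suppose that $\hat G$ has weight zero. If $|x|-Rt$ has positive weight, the $x$-component is nonzero. If not, the $s$-component is nonzero, because $-s-t$ cannot be active together with $s$ or $s-\tau t$.

*Step 2. The conical function $H(\cdot,1)$ is noncritical.*

By compactness and scaling, the subgradients in Step 1 satisfy $|\zeta|\ge c>0$ and $|\omega|\le C|z|$. The function $H(\cdot,0)=\max(s,-s-t,|x|-Rt)$ is convex and takes negative values, so it is noncritical.

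Choose smooth $\theta_k:[0,\infty)\to[0,1]$, equal to $0$ near $0$ and to $1$ beyond $1/k$, with $|r\theta_k'(r)|\le1/k$. The functions $H(z,\theta_k(|z|))$ converge uniformly to $H(z,1)$. By (A2), their subgradients stay uniformly away from zero for large $k$. Apply (A4).

*Step 3.* By Proposition 3.5, the section of $\{H(\cdot,1)<0\}$ at $t=1$ has the $K$-homology of a point. As $\kappa\downarrow0$ these sections increase to $E\cup Y$, where
$$E=\{|x|<R,\ -1<s<0\},\qquad Y=\{-1<s<1,\ f(x)<\varphi_{s^+}(x)\}.$$
Since $E$ is convex, excision gives $K_*(Y,Y\cap E)=0$. The sets $Y$ and $Y\cap E$ project by homotopy equivalences onto $\{f<\psi\}$ and $\{f<\varphi\}$. So the lens is acyclic, and $0\notin\partial_Kf(0)$. ∎

For the opposite inclusion we construct descent maps of the kind that define the weak slope of Degiovanni and Marzocchi [3]. It is essential that $g$, $B$ and $C$ below do not depend on $\varepsilon$.

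LEMMA 4.2. *Let $f$ be Lipschitz on $\mathbb R^n$, with $0\notin\partial_{K'}f(0)$ when $K'$ is $K$ or one of its companions. Then there are*

- *a standard function $g$ on some $\mathbb R^N$ such that $[A]$, where $A=A(g)$, is a suspension of $\mathbb S$,*
- *a full subcomplex $B\subset A$ such that $[B]\to[A]$ is a $K$-equivalence,*
- *a neighbourhood $O$ of $0$ in $\mathbb R^{n+N}$ and a constant $C\ge1$,*

*with the following property. For every small $\varepsilon>0$ there is a Lipschitz self-map $\sigma$ of $\mathbb R^{n+N}$ such that $|\sigma y-y|\le C\varepsilon$ for all $y$ and, with $\Phi=f\oplus g$,*
$$\Phi(\sigma y)\le\Phi(y)-\varepsilon\qquad\text{for }y\in O\cap(\mathbb R^n\times\mathbb R_+B).$$

PROOF. Let $L=\operatorname{Lip}f$. Choose a ball $U$ about $0$ and $\delta>0$ such that all $(U,\delta)$-lenses are acyclic for the finitely many theories in question. Their suspension spectra have cells in dimensions at most $n+1$, so Lemma 1.4 applies to them. Let $U'$ be a smaller concentric ball, and let $\mathbb B(x,r)$ denote an open ball.

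*Step 1. For each $\rho>0$ there are $\rho'>\rho$ and a $K$-equivalence of finite spectra $a:Y\to\mathbb S$ with the following property. For small $\varepsilon$, $x\in U'$ and $|l-f(x)|\le\rho\varepsilon$, the inclusion*
$$\iota:\ \mathbb B(x,\rho\varepsilon)\cap\{f<l\}\subset\mathbb B(x,\rho'\varepsilon)\cap\{f<l+\varepsilon\}$$
*satisfies $[\iota]\wedge a=0$.*

Take $\delta(\rho'-\rho-2)\ge\rho+L(\rho+1)$. The rescaled functions $y\mapsto(f(x+\varepsilon y)-l)/\varepsilon$ form a totally bounded family on $\mathbb B(0,\rho')$. Choose a finite $\frac14$-net $f_1,\dots,f_m$ from this family. Choose compact polyhedra $P_i$ with
$$\overline{\mathbb B}(0,\rho)\cap\{f_i\le\tfrac14\}\subset P_i\subset\mathbb B(0,\rho+1)\cap\{f_i<\tfrac12\}.$$
After rescaling, each $\iota$ factors through some inclusion $P_i\subset V_i:=\mathbb B(0,\rho')\cap\{f_i<\frac12\}$. The inclusion of pairs $(\mathbb B(0,\rho+1),P_i)\subset(\mathbb B(0,\rho'),V_i)$ factors through
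$$\mathcal L\big(f_i;\ \tfrac12,\ \tfrac12+\delta(\rho'-1-|\cdot|)^+\big).$$
By Lemma 1.4, $[P_i]\to[V_i]$ factors through some $W_i\in\ker K$. Take $a=a_W$, where $W=W_1\vee\dots\vee W_m$.

*Step 2.* Put $c=L\sqrt n+n+3$. Starting from $\rho_0=2c$, apply Step 1 successively with $\rho_{j+1}=\rho_j'+\sqrt n$. We obtain maps $a_0,\dots,a_n$, independent of $\varepsilon$.

Let $\Gamma\subset U'$ be a finite cubical complex of mesh $\varepsilon$ which contains a fixed ball about $0$. For a $j$-cell $\tau$ with centre $x_\tau$, put
$$l_\tau=\max_\tau f+(j-c)\varepsilon,\qquad V_\tau=\mathbb B(x_\tau,\rho_j'\varepsilon)\cap\{f<l_\tau\}.$$
Then $l_\tau\le f-3\varepsilon$ on $\tau$. The sets attached to the proper faces of $\tau$ all lie in
$$V_\tau^-=\mathbb B(x_\tau,\rho_j\varepsilon)\cap\{f<l_\tau-\varepsilon\}.$$

We construct finite complexes $B\subset A$, independent of $\varepsilon$, and a map
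$$q:\Gamma*B\to\mathbb R^n*A$$
which is the inclusion on $B$ and sends each $\tau*B$ into $V_\tau*A$.

Start with $A=B=\emptyset$ over the empty skeleton, and suppose that $q$ is defined over the $(j-1)$-skeleton. Realize a suspension of $a_j$ by an inclusion of finite complexes $B_j\subset A_j$, and join $q$ with this inclusion. To extend over a $j$-cell $\tau$, we need a null-homotopy of
$$\partial\tau*B*B_j\to V_\tau^-*A*B_j\subset V_\tau*A*A_j.$$
By Step 1 this map is stably null. It becomes null-homotopic once $A_j$ and $B_j$ are joined with a sphere whose dimension depends only on $\dim(\partial\tau*B*B_j)$. Replace $(A,B)$ by $(A*A_j,B*B_j)$ and continue.

At the end, $[B]\to[A]$ is a suspension of $a_0\wedge\dots\wedge a_n$. After subdivision, $B$ is full in $A$ and $A=A(g)$ for a standard $g$.

*Step 3.* Fix $R\ge3+L(\rho_n'+\sqrt n)$. Let $x\in\Gamma$ and $b\in B$. For $t\ge\varepsilon$ put $\sigma(x,tb)=(x,(t+(R-1)\varepsilon)b)$. For $0\le t\le\varepsilon$ write, in join coordinates,
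$$q\big((1-t/\varepsilon)x+(t/\varepsilon)b\big)=(1-\lambda)x'+\lambda w,\qquad w\in A,$$
and put
$$\sigma(x,tb)=\begin{cases}(x',\,2\lambda R\varepsilon w),&\lambda\le\frac12,\\ \big((2-2\lambda)x'+(2\lambda-1)x,\ R\varepsilon w\big),&\lambda\ge\frac12.\end{cases}$$
This map is continuous and moves points by $O(\varepsilon)$.

Recall that $g=-1$ on $A$. For $t\le\varepsilon$ we get $\Phi(\sigma(x,tb))\le f(x)-3\varepsilon$. Thus $\Phi\circ\sigma\le\Phi-2\varepsilon$ for all $t$. Restrict to $t\le1$, extend $\sigma-\mathrm{id}$ continuously with compact support and the same bound, and approximate it by a Lipschitz map. ∎

The next proof realizes a mapping torus of $\sigma$ as a penalized problem. The use of a mapping torus is suggested by Mather's trick [15].

LEMMA 4.3. *Under the hypotheses of Lemma 4.2, $0\notin\partial f(0)$.*

PROOF. By Proposition 3.4, $g$ is critical. By (A3) it therefore suffices to show that $\Phi$ is not critical at $0$.

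For $y=(x,w)$ with $w=\sum t_ie_i$, put $d(y)=d(w)=\sum_{e_i\notin B}t_i$. Since $B$ is full, $d$ vanishes exactly on $\mathbb R^n\times\mathbb R_+B$. Shrink $O$ so that $d<1$ on $O$, and let $z$ range over a ball about $0$ which is relatively compact in $O$. Put $M=\operatorname{Lip}\Phi+1$. Fix $0<\mu\le1/(4C)$ with $\mu\max|e_i|<1$.

Given $\varepsilon$ and $\sigma$, let $\Lambda$ be a large constant, which may depend on them. For $0\le\theta\le4$ put
$$s=\min(1,(\theta-2)^+),\qquad y_\theta=(1-s)y+s\,\sigma y,\qquad\beta=\min(\theta,1,4-\theta).$$
Let $c(\theta)$ vanish at $0$ and have slope $\frac14$ on $[2,3]$ and slope $-\frac1{12}$ elsewhere, so that $c(4)=0$. Define
$$T=(1-s)\Phi(y)+s\Phi(\sigma y)+M|z-y_\theta|+\Lambda\min\big(d(y),(\theta-1)^+,1\big),$$
$$F(z,y,\theta)=(1-\beta)\Phi(z)+\beta T+\mu|z-y|+\varepsilon c(\theta).$$
The values at $\theta=0$ and $\theta=4$ agree, so we regard $\theta$ as a point of a circle. We have
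$$F\ge\Phi(z)+\mu|z-y|-O(\varepsilon),\qquad F(z,z,0)=\Phi(z).$$
View $\theta$ as the angle in $\mathbb R^2\setminus\{0\}$, with radius $r$, and add $(\log r)^2$. Then (A4) applies as $\varepsilon\to0$. So it suffices to show that $F-\langle\zeta,z\rangle$ has no critical point when $|\zeta|\le\mu$. In every case but (iv) we exhibit a direction with negative Clarke derivative.

(i) *Let $3<\theta<4$.* Here $T\ge\Phi(z)$ and $T$ does not depend on $\theta$. The $\theta$-derivative of $F$ is at most $-\varepsilon/12$.

(ii) *Let $0\le\theta<1$.* Here $T=\Phi(y)+M|z-y|$. If $y\ne z$, moving $y$ towards $z$ decreases $F$ at a rate at least $\mu$. If $y=z$, then $T=\Phi(z)$, and increasing $\theta$ decreases $F$. At $\theta=0$ this also uses (i).

(iii) *Let $1\le\theta\le3$ and $z\ne y_\theta$.* Moving $z$ towards $y_\theta$ gives a decrease at a rate at least $M-2\mu>0$.

In the remaining cases $z=y_\theta$, so $y\in O$ for small $\varepsilon$.

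(iv) *Let $1\le\theta<2$ and $z=y$.* The term $(1-\beta)(\Phi(z)-T)$ has zero Clarke gradient. Indeed, it either vanishes nearby or is a product of two Lipschitz functions vanishing at the point. In the variables $z-y$, $x$ and $(w,t)$, where $t=\theta-1$, the rest is a separable sum. Up to a constant, its last summand is
$$h(w,t)=g(w)-\langle\eta,w\rangle-\varepsilon t/12+\Lambda\min(d(w),t^+),$$
where $\eta$ is the $w$-component of $\zeta$.

Multiply the fan of $g$ by the two half-lines, cut along $t=d(w)$, and triangulate without new rays. The rays are generated by $(e_i,0)$, by $(0,\pm1)$, and by $(e_i,1)$ for $e_i\notin B$. For large $\Lambda$, the function $h$ is negative at $(0,1)$ and at the $(e_i,0)$ with $e_i\in A$, and it is positive at the other generators. So $h$ is standard, and $A(h)$ is $A$ with a cone attached along $B$. Hence $[A(h)]\in\ker K$. By Proposition 3.4, $h$ is noncritical at the origin, and therefore at every point. Now use (A3).

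(v) *Let $2\le\theta\le3$ and $z=y_\theta$.* Make the shear $z'=z-y_\theta$ and keep $z'$ fixed.

If $d(y)>0$, move $w$ in a direction $-e_i$ with $e_i\notin B$ and $t_i>0$. This decreases $\Lambda d$ at rate $\Lambda$, while the other contributions are bounded independently of $\Lambda$.

If $d(y)=0$, increase $\theta$. Just outside $[2,3]$ the derivative is at most $-\varepsilon/12$. Inside, it is bounded above by a continuous function of $y$ whose value at the point is
$$\Phi(\sigma y)-\Phi(y)+2\mu C\varepsilon+\varepsilon/4\le-\varepsilon/4.$$
This exhausts the cases. ∎

THEOREM 4.4. *The calculi in the sense of Definition 1.1 are exactly $\partial_G$ and the $\partial_K$, where $K$ runs through the Morava theories. They are pairwise distinct.*

PROOF. In view of Theorem 2.5, only completeness of the list remains. Let $\partial\ne\partial_G$ be a calculus, and let $K$ be given by Proposition 3.4. Proposition 4.1 gives $\partial_K\subset\partial$.

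Suppose $0\notin\partial_Kf(0)$. By Theorem 1.3(c), there is a standard function $g_0$ such that $[A(g_0)]$ is acyclic for the companions of $K$ but not for $K$. By Lemma 2.4 and Theorem 2.5, $f\oplus g_0$ satisfies the hypotheses of Lemma 4.2. So $0\notin\partial(f\oplus g_0)(0)$ by Lemma 4.3. Since $g_0$ is critical for $\partial$, (A3) gives $0\notin\partial f(0)$. Translating and subtracting linear functions, we obtain $\partial\subset\partial_K$. ∎

COROLLARY 4.5. *For each prime $p$ and $1\le m<n\le\infty$,*
$$\partial_G\subsetneq\partial_{\mathbb Q}\subsetneq\partial_{K(p,m)}\subsetneq\partial_{K(p,n)}\subsetneq\partial_c.$$
*Calculi attached to different primes are incomparable. Every calculus except $\partial_G$ has the mean value property: if $f$ is locally Lipschitz near a segment $[a,b]$, $a\neq b$, then $f(b)-f(a)=\langle\xi,b-a\rangle$ for some $x\in\,]a,b[$ and $\xi\in\partial f(x)$. Thus $\partial_{\mathbb Q}$ is the least calculus with this property.*

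PROOF. Let $K=K(p,n)$, and let $K'$ be $\mathbb Q$ or $K(p,m)$. There is a $K$-local ring spectrum $E$ with $K'_*E\ne0$. For finite $n$ take Morava $E$-theory [7], and for $n=\infty$ take the $p$-adic sphere.

Suppose that all $(U,\delta)$-lenses are $K$-acyclic for $f$. By excision and compactness, the map $\mathcal L(f+\varepsilon;\varphi,\psi)\to\mathcal L(f;\varphi,\psi)$ factors stably through a finite spectrum $Q$. Its source maps trivially to the $K$-local spectrum $E\wedge Q$. Since $K'_*Q\to K'_*(E\wedge Q)$ is injective, the original map vanishes on $K'_*$. By (2.1), $\partial_{K'}\subset\partial_K$. Strictness and incomparability follow from Theorems 1.3(c) and 2.5.

By (A2), the mean value property reduces to the case of an interval with $f(a)=f(b)$. An interior minimum is critical. If there is none, apply Lemma 2.2 on $]a,b[$ to constants $f(a)<\varphi<\max f<\psi$. The set $\{f<\varphi\}$ is disconnected and $\{f<\psi\}$ is an interval, so a critical point exists. For $\partial_G$ the property fails with $f(t)=-|t|$ on $[-1,1]$. ∎

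REMARK. If the continuity of $\gamma_k$ is dropped from (A4), only $\partial_G$ survives. To see this, apply the axiom to $F(x,u)=x\operatorname{sign}u+(\log|u|)^2$, $u\neq0$, and use Proposition 1.2. We do not know whether Theorem 4.4 remains true when (A4) is weakened to stability under uniform convergence alone.

**5. Calculus rules in Banach spaces.** Let $\partial$ be a calculus, and let $f$ be locally Lipschitz on a Banach space $X$. We follow Ioffe's use of finite dimensional subspaces [9]. Declare $x^*\in\partial f(x)$ if, for every finite dimensional $L\subset X$ and every $\varepsilon>0$, there are a finite dimensional $M\supset L$, a point $x'\in M$ and $\xi\in\partial(f|_M)(x')$ with
$$\|x'-x\|<\varepsilon,\qquad\|(\xi-x^*)|_L\|<\varepsilon.$$

Let $g:X\to Y$ be Lipschitz near $x_0$. It is *compactly Lipschitzian* at $x_0$ (cf. [19]) if, for each $e\in X$, there is a norm compact set $R(e)\subset Y$ such that
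$$d\big(t^{-1}(g(x+te)-g(x)),R(e)\big)\to0\quad\text{as }x\to x_0,\ t\downarrow0.$$
The strongly compactly Lipschitzian mappings of [13] have this property.

THEOREM 5.1. *The extension agrees with $\partial$ in finite dimensions and lies between $\partial_G$ and $\partial_c$. It satisfies* (0) *at $x_0$ whenever $f$ and $h$ are locally Lipschitz and $g$ is compactly Lipschitzian at $x_0$.*

PROOF. The first assertion follows from closedness of the graph. The inclusion in $\partial_c$ follows from upper semicontinuity of the Clarke derivative. A Dini subgradient of $f$ on $x'+L$ is, by (A1) and (A2), the restriction of an element of $\partial(f|_{L+\mathbb Rx'})(x')$. By the description of $\partial_G$ in [9], this gives $\partial_G\subset\partial$.

Let $x^*\in\partial(f+h\circ g)(x_0)$, and assume that $h$ is globally $\ell$-Lipschitz with $\ell>0$. Fix $\varepsilon>0$ and finite dimensional subspaces $L\subset X$ and $N\subset Y$. The definition and the sum rule give $M\supset L$, a point $x'$ near $x_0$, and
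$$\xi_1\in\partial(f|_M)(x'),\qquad\xi_2\in\partial(h\circ g|_M)(x'),$$
such that $\xi_1+\xi_2$ is $\varepsilon$-close to $x^*$ on $L$.

On a small ball about $x'$ in $M$, choose continuous maps $\gamma_k$ into finite dimensional spaces $N_k\supset N$ with $\|\gamma_k-g\|\le1/k$. Let $p_k$ be a maximum of finitely many functionals of norm at most $3\ell$, with $p_k\ge2\ell\|\cdot\|$ on $N_k$. The functions
$$F_k(x,v)=h(v)+p_k(g(x)-v),\qquad v\in N_k,$$
satisfy the hypotheses of (A4) for $h\circ g|_M$, with $\varepsilon_k=4\ell/k$.

By (A2)–(A4), for arbitrarily large $k$ there are $(x'',\xi')$ within $\varepsilon$ of $(x',\xi_2)$, a point $v\in N_k$, and a convex combination $y^*$ of the active functionals such that
$$y^*|_{N_k}\in\partial(h|_{N_k})(v),\qquad\xi'\in\partial(y^*\circ g|_M)(x'').$$
In particular $\|y^*|_{N_k}\|\le\ell$. With $r=\|\gamma_k(x'')-v\|$ we obtain
$$2\ell r-3\ell/k\le p_k(g(x'')-v)=\langle y^*,g(x'')-v\rangle\le\ell r+3\ell/k.$$
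So $r\le6/k$, and we may arrange that $\|v-g(x'')\|<\varepsilon$.

Index these choices by $\alpha=(L,N,\varepsilon)$, and extend each $\xi_{1,\alpha}$ by the Hahn–Banach theorem. Along a subnet, $\xi_{1,\alpha}$ and $y_\alpha^*$ converge weak-star to some $x_1^*\in\partial f(x_0)$ and $y^*\in\partial h(g(x_0))$. By the sum rule on $M_\alpha$,
$$\xi_\alpha'-\zeta_\alpha\in\partial(y^*\circ g|_{M_\alpha})(x_\alpha'')\quad\text{for some }\zeta_\alpha\in\partial_c\big((y_\alpha^*-y^*)\circ g|_{M_\alpha}\big)(x_\alpha'').$$
For fixed $e\in X$, the bounded net $y_\alpha^*-y^*$ tends to zero uniformly on $R(e)$. Hence $\langle\zeta_\alpha,e\rangle\to0$. Thus $\xi'_\alpha-\zeta_\alpha$ tends pointwise to $x^*-x_1^*$, which therefore belongs to $\partial(y^*\circ g)(x_0)$. ∎
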